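# A Short Convergence Proof for the Block-wise ADMM with Gaussian Back Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-wise alternating direction method of multipliers with Gaussian back substitution, due to Fu, He, Wang and Yuan, solves linearly constrained separable convex programs by a Gauss–Seidel sweep followed by a triangular correction. Its known analysis represents both steps by block matrices and verifies compatibility and definiteness conditions for them. We give a shorter proof, based on the observation that the back substitution completes a square in each block. The resulting identities telescope and show that the iteration with unit step is nonexpansive in a seminorm. Suppose that a saddle point exists, that each variable's coefficient matrix has full column rank, and that each proximal parameter is at least the size of its group minus one. Then the whole sequence converges to a saddle point for every step size in $(0,1)$. Step size $1$ is admissible if the bound on the proximal parameters is strict in every group after the first. The proof includes the boundary cases in which the metric of the original analysis is singular, and the same identity yields the known ergodic and nonergodic rates.

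**Key Words:** Convex programming, Alternating direction method of multipliers, Gaussian back substitution, Nonexpansive mapping, Convergence rate

## 1 Introduction

The subject of this paper is the convex program

$$\min\Big\{\sum_{r=1}^t\sum_{j=1}^{m_r}\theta_{rj}(x_{rj})\ \Big|\ \sum_{r=1}^t\sum_{j=1}^{m_r}A_{rj}x_{rj}=b,\ x_{rj}\in X_{rj}\Big\},\tag{1.1}$$

whose variables are arranged in $t\ge2$ groups of sizes $m_1,\dots,m_t$. Each $\theta_{rj}:\mathbb R^{n_{rj}}\to\mathbb R$ is convex, each $X_{rj}$ is nonempty, closed and convex, and each $A_{rj}\in\mathbb R^{\ell\times n_{rj}}$ has full column rank. For the $r$-th group we write

$$x_r=(x_{r1},\dots,x_{rm_r}),\quad A_r=(A_{r1},\dots,A_{rm_r}),\quad X_r=\prod_jX_{rj},\quad \vartheta_r(x_r)=\sum_j\theta_{rj}(x_{rj}).$$

We put $x=(x_1,\dots,x_t)$, $A=(A_1,\dots,A_t)$, $X=\prod_rX_r$ and $\vartheta(x)=\sum_r\vartheta_r(x_r)$. The Lagrangian and the augmented Lagrangian with penalty $\beta>0$ are

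$$L(x,\lambda)=\vartheta(x)-\lambda^T(Ax-b),\qquad \mathcal L_\beta(x,\lambda)=L(x,\lambda)+\tfrac\beta2\|Ax-b\|^2 .$$

We assume throughout that $L$ has a saddle point on $\Omega=X\times\mathbb R^\ell$.

The alternating direction method of multipliers (ADMM) [7] minimizes $\mathcal L_\beta$ over two blocks in turn and then updates $\lambda$. With three or more blocks this procedure can diverge [4]. He, Tao and Yuan [8] obtained a convergent method, the ADMM-GBS, by appending a Gaussian back substitution; see also [10]. Fu, He, Wang and Yuan [6] extended it to (1.1), treating the groups sequentially and the variables within a group in parallel, with proximal parameters $\tau_r\ge m_r-1$. Their main result [6, Theorem 4.6] is that the iterates converge to a saddle point.

The proof in [6] uses a prediction-correction framework. The shortest forms of this argument known to us are those of He and Yuan [11, Theorem 2.1] and Xue [13, Section 2.2]. Their abstract part is brief, but the work specific to the algorithm remains. One introduces an auxiliary multiplier, writes the sweep as a variational inequality with a nonsymmetric block matrix $Q$, and rewrites the correction with a second matrix $M$. One then shows that $H=QM^{-1}$ is symmetric and positive definite and that $G=Q^T+Q-\alpha M^THM$ is positive definite, where $\alpha$ is the step size. A further computation gives the monotonicity needed for the nonergodic rate.

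We replace these steps by one identity, Lemma 4.1. It is proved by expanding squares in a single block and summing over the blocks. The convergence proof needs no auxiliary multiplier, no $Q$, $M$ or $G$, and no multiplication of block matrices. It also covers the admissible parameters for which $H$ is singular, where the argument in [6] is incomplete (Remark 4.5). Theorem 4.4 gives convergence of the entire sequence for $\alpha\in(0,1)$, and for $\alpha=1$ when $\tau_r>m_r-1$ for all $r\ge2$. This contains the full parameter range of [6].

The algorithm, the seminorm and the convergence and rate statements come from [6]; our contribution is the proof. Once nonexpansiveness is known, we follow the classical Krasnosel'skii–Mann argument [1, Chapter 5], which we write out. The operator view of the two-block ADMM is also classical [5]. Telescoping proofs of nonexpansiveness appear in the work of Malitsky and Tam [12] on resolvent splittings, which lead to other multi-block variants of the ADMM [3, 12]. Passing to the range of a singular metric is a device from the theory of degenerate proximal point methods [2].

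Section 2 fixes notation and Section 3 recalls the algorithm. Convergence is proved in Section 4 and the rates in Section 5. Section 6 discusses special cases, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Variational Inequality Characterization

Write $w=(x,\lambda)$ and $F(w)=(-A^T\lambda,\ Ax-b)$. The set $\Omega^*$ of saddle points of $L$ is the solution set of

$$w^*\in\Omega,\qquad\vartheta(x)-\vartheta(x^*)+(w-w^*)^TF(w^*)\ge0\quad\forall\,w\in\Omega .\tag{2.1}$$

Let $f_r$ equal $\vartheta_r$ on $X_r$ and $+\infty$ elsewhere. Varying one block at a time shows that (2.1) is equivalent to

$$Ax^*=b,\qquad A_r^T\lambda^*\in\partial f_r(x_r^*),\quad r=1,\dots,t.\tag{2.2}$$

The assumption $\Omega^*\neq\emptyset$ is implicit in [6], and it is clearly necessary for convergence to a solution of (2.1).

### 2.2 Some Properties

For $B\succeq0$ let $\|u\|_B^2=u^TBu$. Given $\tau_r\ge m_r-1$, define

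$$D_r=(\tau_r+1)\operatorname{diag}\big(A_{r1}^TA_{r1},\dots,A_{rm_r}^TA_{rm_r}\big)\succ0,\qquad S_r=D_r-A_r^TA_r .\tag{2.3}$$

The Cauchy–Schwarz inequality gives $\|\sum_jA_{rj}u_j\|^2\le m_r\sum_j\|A_{rj}u_j\|^2$. Hence $S_r\succeq0$, and $S_r\succ0$ if $\tau_r>m_r-1$.

## 3 The Block-wise ADMM with Gaussian Back Substitution

### 3.1 The Algorithm

Define the linear map $P$ by $Pw=(z_1,\dots,z_t,\lambda)$, where

$$z_1=x_1,\qquad z_r=x_r+D_r^{-1}A_r^T\sum_{s>r}A_sx_s\quad(2\le r\le t).\tag{3.1}$$

It is block upper triangular with identity diagonal, and so it is invertible.

**Algorithm 1** ([6, (3.9)]). Choose $\beta>0$, $\tau_r\ge m_r-1$, a step size $\alpha$ and any $w^0$. Given $w^k$, compute for $r=1,\dots,t$ in turn, and for all $j$ in parallel,

$$\bar x^k_{rj}=\arg\min_{u\in X_{rj}}\Big\{\mathcal L_\beta\big(\bar x_1^k,\dots,\bar x_{r-1}^k,\,x_r^k[j,u],\,x_{r+1}^k,\dots,x_t^k,\lambda^k\big)+\tfrac{\tau_r\beta}2\|A_{rj}(u-x_{rj}^k)\|^2\Big\},\tag{3.2a}$$

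where $x_r^k[j,u]$ is $x_r^k$ with its $j$-th component replaced by $u$. Then set

$$\bar\lambda^k=\lambda^k-\beta(A\bar x^k-b),\qquad P(w^{k+1}-w^k)=\alpha(\bar w^k-w^k).\tag{3.2b}$$

The step size is required to satisfy

$$\alpha\in(0,1),\qquad\text{or}\qquad\alpha=1\ \text{ and }\ \tau_r>m_r-1\ \text{ for }r=2,\dots,t.\tag{3.3}$$

Let $\Phi$ denote the sweep $w^k\mapsto\bar w^k$. The algorithm then reads

$$w^{k+1}=(1-\alpha)w^k+\alpha T(w^k),\qquad T(w):=w+P^{-1}(\Phi(w)-w).\tag{3.4}$$

We measure distances by

$$W=\operatorname{diag}\big(\beta S_1,\beta D_2,\dots,\beta D_t,\tfrac1\beta I\big),\qquad\|w\|_H:=\|Pw\|_W ,\tag{3.5}$$

and denote the diagonal blocks of $W$ by $W_r$. This $H$ is the one in [6].

### 3.2 The Sweep

Divide $\vartheta$ and $\lambda$ by $\beta$, and translate $x$ by a feasible point. This turns Algorithm 1 into the same algorithm with $\beta=1$ and $b=0$, and it divides $L$ and both squared seminorms by $\beta$. **In all lemmas and proofs we therefore take $\beta=1$ and $b=0$.** The theorems hold as stated for general $\beta$ and $b$.

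To any vectors $w=(x,\lambda)$ and $\bar x$ we attach

$$p_r=\lambda-\sum_{s\le r}A_s\bar x_s,\qquad q_r=\sum_{s>r}A_sx_s,\qquad g_r=A_r^T(p_r-q_r)+S_r(x_r-\bar x_r)\tag{3.6}$$

for $1\le r\le t$, together with $p_0=\lambda$ and $q_0=A_1\bar x_1+q_1$. Note the bar in the definition of $q_0$. All these quantities are linear in $(w,\bar x)$.

**Lemma 3.1.** *The vector $\Phi(w)$ equals $(\bar x,p_t)$, where $\bar x$ is uniquely determined by*

$$g_r\in\partial f_r(\bar x_r),\qquad r=1,\dots,t.\tag{3.7}$$

*The map $\Phi$ is continuous, it depends on $x_1$ only through $S_1x_1$, and its set of fixed points is $\Omega^*$.*

**Proof.** Up to a constant, the objective in (3.2a) is

$$\theta_{rj}(u)-\langle p_{r-1}-q_r-A_rx_r,\ A_{rj}u\rangle+\tfrac{\tau_r+1}2\|A_{rj}(u-x_{rj})\|^2 .$$

Summing over $j$, we see that $\bar x_r$ minimizes the strongly convex function

$$f_r(u)+\tfrac12\|u\|_{D_r}^2-\langle a_r,u\rangle,\qquad a_r=A_r^T(p_{r-1}-q_r)+S_rx_r .$$

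Since $a_r-D_r\bar x_r=g_r$, the optimality condition is (3.7). The minimizer is a proximal point in the metric $D_r$, so it is unique and continuous in $a_r$. The vector $a_r$ involves only $\lambda$, $S_rx_r$, the earlier blocks of $\bar x$ and the later blocks of $x$. This gives the uniqueness, the continuity and the claim about $x_1$. Finally, $(\bar x,p_t)=(x,\lambda)$ forces $Ax=0$, and when $\bar x=x$ and $Ax=0$ we have $p_t=\lambda$ and $g_r=A_r^T\lambda$. Thus $\Phi(w)=w$ is equivalent to (2.2). □

## 4 Convergence

### 4.1 A Telescoping Identity

The following lemma is purely algebraic: $\bar x$ need not be the output of a sweep.

**Lemma 4.1.** *Let $w$ and $\bar x$ be arbitrary, and put $\bar w=(\bar x,p_t)$. Then*

$$\|w\|_H^2-\|w+P^{-1}(\bar w-w)\|_H^2=2\langle\bar x,g\rangle+\Delta(w,\bar x),\tag{4.1}$$

*where $g=(g_1,\dots,g_t)$ and $\Delta(w,\bar x)=\|q_0\|^2+\sum_{r=1}^t\|x_r-\bar x_r\|_{S_r}^2$.*

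**Proof.** Let $z=Pw$ and $z'=z+\bar w-w$, so that the left side of (4.1) is $\|z\|_W^2-\|z'\|_W^2$. Since $p_{r-1}=p_r+A_r\bar x_r$, expanding the squares gives

$$2\langle\bar x_r,g_r\rangle+\|x_r-\bar x_r\|_{S_r}^2=\|p_{r-1}\|^2-\|p_r\|^2+\|q_r\|^2+\Big[\|x_r\|_{S_r}^2-\|\bar x_r\|_{S_r}^2-\|A_r\bar x_r+q_r\|^2\Big].$$

We claim that the bracket equals $\|z_r\|_{W_r}^2-\|z_r'\|_{W_r}^2-\|q_{r-1}\|^2$. For $r=1$ this holds by the definitions. For $r\ge2$, complete the square:

$$\|u\|_{S_r}^2+\|A_ru+q_r\|^2=\|u+D_r^{-1}A_r^Tq_r\|_{D_r}^2+\text{a term independent of }u.$$

By (3.1), the vector $u+D_r^{-1}A_r^Tq_r$ is $z_r$ at $u=x_r$ and $z_r'$ at $u=\bar x_r$. Subtracting these two cases and using $A_rx_r+q_r=q_{r-1}$ proves the claim.

Now sum over $r$. The $p$-terms telescope to $\|\lambda\|^2-\|p_t\|^2$, which is the multiplier part of $\|z\|_W^2-\|z'\|_W^2$. The $q$-terms telescope to $-\|q_0\|^2$, because $q_t=0$. This is (4.1). □

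**Lemma 4.2.** *Let $\bar x$ and $\bar x'$ be the primal parts of $\Phi(w)$ and $\Phi(w')$. Then*

$$\|T(w)-T(w')\|_H^2\le\|w-w'\|_H^2-\Delta(w-w',\bar x-\bar x').\tag{4.2}$$

**Proof.** Apply Lemma 4.1 to $w-w'$ and $\bar x-\bar x'$. By linearity the inner product in (4.1) becomes $\langle\bar x-\bar x',g-g'\rangle$. It is nonnegative by (3.7) and the monotonicity of each $\partial f_r$. □

### 4.2 Convergence Proof

**Theorem 4.3.** *Under (3.3) there is $c>0$, with $c=1-\alpha$ when $\alpha<1$, such that the iterates of Algorithm 1 satisfy*

$$\|w^{k+1}-w^*\|_H^2\le\|w^k-w^*\|_H^2-\alpha c\,\|w^k-\bar w^k\|_W^2\qquad\forall\,w^*\in\Omega^*.\tag{4.3}$$

**Proof.** Take $w'=w^*$ in (4.2). We have $T(w^*)=w^*$, and the last term is $\Delta_k:=\Delta(w^k,\bar x^k)$ because $Ax^*=0$. Apply

$$\|(1-\alpha)u+\alpha v\|_H^2=(1-\alpha)\|u\|_H^2+\alpha\|v\|_H^2-\alpha(1-\alpha)\|u-v\|_H^2$$

to $u=w^k-w^*$ and $v=T(w^k)-w^*$. Since $\|u-v\|_H=\|w^k-\bar w^k\|_W$, we get

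$$\|w^{k+1}-w^*\|_H^2\le\|w^k-w^*\|_H^2-\alpha\big(\Delta_k+(1-\alpha)\|w^k-\bar w^k\|_W^2\big).\tag{4.4}$$

This settles the case $\alpha<1$. If $\alpha=1$, then $S_r\succ0$ for $r\ge2$. Hence a fixed multiple of $\Delta_k$ bounds $\|x_1^k-\bar x_1^k\|_{S_1}^2$, each $\|x_r^k-\bar x_r^k\|^2$ with $r\ge2$, and the squared norm of $\lambda^k-\bar\lambda^k=q_0-\sum_{r\ge2}A_r(x_r^k-\bar x_r^k)$. So $\Delta_k\ge c\|w^k-\bar w^k\|_W^2$ for some $c>0$ independent of $k$. □

**Theorem 4.4.** *Under the assumptions on (1.1) in Section 1, let $\beta>0$ and $\tau_r\ge m_r-1$, and let $\alpha$ satisfy (3.3). Then, from any $w^0$, the sequences $\{w^k\}$ and $\{\bar w^k\}$ of Algorithm 1 converge to the same solution of (2.1).*

**Proof.** Let $\Pi$ replace $x_1$ by its orthogonal projection onto the range of $S_1$ and leave the other blocks unchanged. Then $\ker W=\ker\Pi$, and $P$ fixes this subspace pointwise. Hence both $\|\cdot\|_W$ and $\|\cdot\|_H$ are equivalent to $\|\Pi\,\cdot\|$. Also $\Phi=\Phi\circ\Pi$ by Lemma 3.1.

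By (4.3), $\{\Pi w^k\}$ is bounded and $\Pi(w^k-\bar w^k)\to0$. Choose a subsequence along which $\Pi w^k\to v$, and put $w^\infty=\Phi(v)$. Along it $\bar w^k\to w^\infty$, so $\Pi w^\infty=v$. Therefore $\Phi(w^\infty)=\Phi(v)=w^\infty$, that is, $w^\infty\in\Omega^*$.

By (4.3) again, $\|w^k-w^\infty\|_H$ is nonincreasing, and it tends to zero along the subsequence. Thus $\Pi w^k\to\Pi w^\infty$ and $\bar w^k=\Phi(\Pi w^k)\to w^\infty$ along the whole sequence. Only the first block of $w^k$ remains. It satisfies

$$x_1^{k+1}-x_1^\infty=(1-\alpha)(x_1^k-x_1^\infty)+\alpha(\bar x_1^k-x_1^\infty).$$

The last term tends to zero and $0\le1-\alpha<1$, so $x_1^k\to x_1^\infty$. □

**Remark 4.5.** Inequality (4.4) is the contraction inequality of [6, Theorem 4.5] in different notation. The passage from it to convergence in [6] relies on the assertion that $H\succ0$ [6, Lemma 4.2]. However, $S_1$, and hence $H$, is singular when $\tau_1=m_1-1$ and the ranges of $A_{11},\dots,A_{1m_1}$ share a nonzero vector. The case $m_1=1$ is treated in [6, Section 6] by discarding $x_1$. The projection $\Pi$ handles all these cases together.

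## 5 Convergence Rate

We keep the hypotheses of Theorem 4.4 and recover the two rates of [6, Section 5].

### 5.1 Convergence Rate in the Ergodic Sense

The ergodic estimate of [6] concerns the points $\tilde w^k=(\bar x^k,\tilde\lambda^k)$, where

$$\tilde\lambda^k=\lambda^k-\beta\Big(A_1\bar x_1^k+\sum_{r\ge2}A_rx_r^k-b\Big).$$

**Theorem 5.1.** *Let $\hat w=(\hat x,\hat\lambda)$ be the average of $\tilde w^0,\dots,\tilde w^N$. Then $\hat w\in\Omega$, and for every $v=(u,\mu)\in\Omega$,*

$$\vartheta(\hat x)-\vartheta(u)+(\hat w-v)^TF(v)=L(\hat x,\mu)-L(u,\hat\lambda)\le\frac{\|w^0-v\|_H^2}{2\alpha(N+1)}.\tag{5.1}$$

**Proof.** The equality follows by substituting $F$, and $\hat w\in\Omega$ by convexity. Let $g$ and $q_0$ belong to $(w^k,\bar x^k)$, so that $\tilde\lambda^k=\lambda^k-q_0$. Apply Lemma 4.1 to $(x^k-u,\ \lambda^k-\mu-Au)$ and $\bar x^k-u$. This replaces $g$, $p_t$ and $q_0$ by $g-A^T\mu$, $\bar\lambda^k-\mu$ and $q_0-Au$. Expanding $\|\lambda^k-\mu-Au\|^2$ and $\|q_0-Au\|^2$, we obtain

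$$\|w^k-v\|_H^2-\|T(w^k)-v\|_H^2=2\langle\bar x^k-u,\ g-A^T\mu\rangle+2\langle\tilde\lambda^k-\mu,\ Au\rangle+\Delta_k .$$

By (3.7), $\langle\bar x^k-u,g\rangle\ge\vartheta(\bar x^k)-\vartheta(u)$. So the right side is at least $2[L(\bar x^k,\mu)-L(u,\tilde\lambda^k)]$. Now (3.4) and the convexity of $\|\cdot\|_H^2$ give

$$2\alpha\big[L(\bar x^k,\mu)-L(u,\tilde\lambda^k)\big]\le\|w^k-v\|_H^2-\|w^{k+1}-v\|_H^2 .$$

Sum over $k=0,\dots,N$, and use that $L$ is convex in $x$ and affine in $\lambda$. □

### 5.2 Convergence Rate in a Nonergodic Sense

**Theorem 5.2.** *With $c$ as in Theorem 4.3, for all $N\ge0$ and $w^*\in\Omega^*$,*

$$\|w^N-w^{N+1}\|_H^2\le\frac{\alpha}{c\,(N+1)}\|w^0-w^*\|_H^2 .\tag{5.2}$$

**Proof.** By Lemma 4.2, the map $(1-\alpha)I+\alpha T$ is nonexpansive in $\|\cdot\|_H$. Hence $\|w^k-w^{k+1}\|_H^2=\alpha^2\|w^k-\bar w^k\|_W^2$ is nonincreasing in $k$. By (4.3), the sum of these numbers is at most $(\alpha/c)\|w^0-w^*\|_H^2$. □

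## 6 Some Special Cases

### 6.1 The Methods in [8, 9] and the Linearized Version

As observed in [6], the choice $m_r=1$, $\tau_r=0$ for all $r$ gives the ADMM-GBS of [8] with constant step size. The choice $t=2$, $m_1=1$, $\tau_1=0$, $\tau_2>m_2-1$, $\alpha=1$ gives the splitting method of [9]. Our theorems apply to both directly.

The linearized method [6, Algorithm 2] has the sweep described in Lemma 3.1 and the correction (3.2b), with $\alpha=1$ and $D_r=\nu_rI$, where $\nu_r>\|A_r\|^2$. After the sweep was put in that form, we used only $D_r\succ0$, $S_r\succeq0$ and, for $\alpha=1$, $S_r\succ0$ for $r\ge2$. Theorems 4.3, 4.4, 5.1 and 5.2 therefore hold for this method too, with no rank assumption on the $A_{rj}$.

### 6.2 The Unit Step

The extra condition for $\alpha=1$ in (3.3) cannot simply be dropped. Consider

$$\min\{\,|x_2|\ :\ x_1+x_2+x_3=0,\ x\in\mathbb R^3\},$$

which has the saddle point $w^*=0$. Take $t=3$, $m_r=1$, $\tau_r=0$ and $\alpha=\beta=1$, so that $Pw=(x_1,x_2+x_3,x_3,\lambda)$. Starting from $w^0=(0,1,0,0)$, we find

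$$\bar w^0=(-1,0,1,0),\qquad w^1=(-1,-1,1,0),\qquad\bar w^1=(0,0,0,0),\qquad w^2=w^0 .$$

The iterates cycle with period two.

## 7 Conclusions

In each block after the first, the Gaussian back substitution supplies exactly the shift that completes the square in (4.1). The remaining terms cancel between neighboring blocks, so the unit-step iteration is nonexpansive in the seminorm $\|\cdot\|_H$. Under the assumptions of Theorem 4.4, this one computation gives the convergence theorem of [6], including its singular boundary cases, and both rate estimates. We have considered constant step sizes only; the variant with calculated step sizes in [6, Section 7] is not treated here.

## References

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[2] K. Bredies, E. Chenchene, D. A. Lorenz and E. Naldi, *Degenerate preconditioned proximal point algorithms*, SIAM J. Optim., 32 (2022), pp. 2376–2401.

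[3] R. Campoy, S. B. Lindstrom and C. López-Pastor, *A unified family of multiblock ADMM schemes by means of graph splitting*, arXiv:2610.36278, 2026.

[4] C. H. Chen, B. S. He, Y. Y. Ye and X. M. Yuan, *The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent*, Math. Program., 155 (2016), pp. 57–79.

[5] J. Eckstein and D. P. Bertsekas, *On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Math. Program., 55 (1992), pp. 293–318.

[6] X. L. Fu, B. S. He, X. F. Wang and X. M. Yuan, *Block-wise alternating direction method of multipliers with Gaussian back substitution for multiple-block convex programming*, Optimization Online, September 2014.

[7] R. Glowinski and A. Marrocco, *Approximation par éléments finis d'ordre un et résolution par pénalisation-dualité d'une classe de problèmes non linéaires*, R.A.I.R.O., R2 (1975), pp. 41–76.

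[8] B. S. He, M. Tao and X. M. Yuan, *Alternating direction method with Gaussian back substitution for separable convex programming*, SIAM J. Optim., 22 (2012), pp. 313–340.

[9] B. S. He, M. Tao and X. M. Yuan, *A splitting method for separable convex programming*, IMA J. Numer. Anal., 35 (2015), pp. 394–426.

[10] B. S. He, M. Tao and X. M. Yuan, *Convergence rate analysis for the alternating direction method of multipliers with a substitution procedure for separable convex programming*, Math. Oper. Res., 42 (2017), pp. 662–691.

[11] B. S. He and X. M. Yuan, *On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization*, arXiv:2204.11522, 2022.

[12] Y. Malitsky and M. K. Tam, *Resolvent splitting for sums of monotone operators with minimal lifting*, arXiv:2108.02897, 2021.

[13] F. Xue, *The operator splitting schemes revisited: primal-dual gap and degeneracy reduction by a unified analysis*, arXiv:2302.09500, 2023.
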